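# Hiding the Held-Out Point: Optimal Rates for Leave-One-Out Conditional Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The evaluated leave-one-out conditional mutual information (CMI) of Haghifam, Moran, Roy, and Dziugaite measures what a learner's losses on $n+1$ examples reveal about which example was held out. We ask how small this quantity can be for an accurate learner. For thresholds learned to risk $\varepsilon$, the answer is $\Theta(\varepsilon^{-1/3}n^{-4/3})$. The lower bound applies to every class of infinite Littlestone dimension, and follows from an inequality on how well a random string can conceal the position of a deleted bit. At fixed accuracy, every nontrivial class of finite Littlestone dimension has rate $\Theta(n^{-2})$, so no class has a rate strictly between $n^{-2}$ and $n^{-4/3}$. A noisy form of bagging attains $n^{-4/3}$ for halfspaces, fixed neural network architectures, and all other o-minimal classes. It attains $n^{-1-1/(2d+1)}$ for every class of VC dimension $d$. Finally, we show that the levels of the leave-one-out hierarchy are polynomially separated on thresholds, even when each level is allowed its own best learner.

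## 1. Introduction

We consider binary classification under zero–one loss, with a countable input space $\mathcal X$ and examples in $\mathcal Z=\mathcal X\times\{0,1\}$. For a classifier $h$, let $R_{\mathcal D}(h)$ be its probability of error under a distribution $\mathcal D$, and let $\hat R_s(h)$ be its error rate on a sample $s$. Given a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, call $\mathcal D$ *realizable* if $\inf_{h\in\mathcal H}R_{\mathcal D}(h)=0$. Call a sample realizable if some $h\in\mathcal H$ fits it. A *learner* $\mathcal A_n$ is a possibly randomized map from $\mathcal Z^n$ to $\{0,1\}^{\mathcal X}$, whose output need not belong to $\mathcal H$. Its *risk* is $R_{\mathcal D}(\mathcal A_n)=\mathbb E R_{\mathcal D}(\mathcal A_n(S_n))$, where $S_n\sim\mathcal D^n$.

Building on the CMI framework of Steinke and Zakynthinou [2], Haghifam et al. [1] proposed the following experiment. Put $N=n+1$. Draw a supersample $\tilde Z\sim\mathcal D^N$ and an independent uniform index $U\in[N]$. Train on $S_n=\tilde Z_{-U}$, and let $L\in\{0,1\}^N$ list the losses on all $N$ examples. They define $\mathrm{LOO^eCMI}_{\mathcal D}(\mathcal A_n)=I(L;U\mid\tilde Z)$ and prove that

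$$R_{\mathcal D}(\mathcal A_n)\le \mathbb E\hat R_{S_n}(\mathcal A_n(S_n))+\sqrt{2I(L;U\mid\tilde Z)}.\tag{1}$$

They also place this quantity in the hierarchy

$$I(L;U)\le I(L;U\mid\tilde Z)\le I(\mathcal A_n(S_n);U\mid\tilde Z)\le I(\mathcal A_n(S_n);S_n).\tag{2}$$

An interpolating learner gives $U$ away whenever it errs. Its leave-one-out CMI is at least $R_{\mathcal D}(\mathcal A_n)\log N$, and the one-inclusion graph algorithm attains $O(d\log n/n)$ in VC dimension $d$ [1]. A learner that tolerates training errors can do better. For example, training on a random subsample of constant size gives $O(1/n)$.

It is tempting to expect $1/n$ to be optimal for thresholds, since a learned threshold tends to single out one training example. We show that it is not.

### 1.1. Our Results

We study the least leave-one-out CMI that is compatible with a given accuracy.

**Definition 1.1.** The *minimax leave-one-out CMI* of $\mathcal H$ is

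$$\Lambda_{\mathcal H}(n,\varepsilon)=\inf_{\mathcal A_n}\ \sup_{\mathcal D}\ \mathrm{LOO^eCMI}_{\mathcal D}(\mathcal A_n).$$

The supremum is over realizable distributions. The infimum is over learners whose risk is at most $\varepsilon$ under every realizable distribution.

Let $\mathcal T=\{x\mapsto\mathbb 1[x>t]:t\ge0\}$ be the class of thresholds on $\mathbb N$, and put $\varepsilon_0=10^{-4}$. In Sections 2 and 3, we prove that

$$\Lambda_{\mathcal T}(n,\varepsilon)=\Theta\big(\varepsilon^{-1/3}n^{-4/3}\big)\qquad\text{uniformly for }\ \frac{2}{n+1}\le\varepsilon\le\varepsilon_0 .$$

The optimal learner replaces one sharp threshold by about $(\varepsilon n)^{1/3}$ small steps in the probability of predicting 1. The lower bound holds for all learners, and for every class of infinite Littlestone dimension.

In Section 4, we fix $\varepsilon\in(0,\varepsilon_0]$ and treat general classes with at least three members.

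| Class | $\Lambda_{\mathcal H}(n,\varepsilon)$ |
|---|---|
| Finite Littlestone dimension | $\Theta(n^{-2})$ |
| Infinite Littlestone dimension, and o-minimal or of VC dimension one | $\Theta(n^{-4/3})$ |
| Infinite Littlestone dimension, VC dimension $d<\infty$ | $\Omega(n^{-4/3})$ and $O(n^{-1-1/(2d+1)})$ |

Thus every VC class improves on $1/n$ by a polynomial factor. For halfspaces and neural networks, the exponent does not depend on the number of parameters. We do not determine the exponent for every class in the last row.

In Section 5, we return to (2). The separations in [1] concern particular learners that store unnecessary information. We show that for thresholds, the minimax values of the first three quantities are $O(n^{-2})$, $\Theta(n^{-4/3})$, and $\Theta(n^{-1})$.

### 1.2. Related Work

Leave-one-out CMI was introduced in [1] and, concurrently, by Rammal et al. [3]. Lu et al. [4] extend it to several held-out points. Hanneke and Wang [5] obtain the optimal realizable risk with evaluated CMI $O(d)$ for a supersample of size $2n$, which amounts to $O(d/n)$ per training example. Voitovych et al. [6] give learners for VC classes and thresholds from which few examples can be traced. We know of no earlier $o(1/n)$ bound on $\Lambda_{\mathcal H}$ for a class of infinite Littlestone dimension.

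Several of our tools are borrowed. The reduction to comparison-based learners through Ramsey's theorem follows Alon et al. [7] and Livni and Moran [8]. For Littlestone classes, we use the global stability theorem of Bun, Livni, and Moran [9]. Our general learner is a form of bagging [10], and randomizing the vote of an ensemble is familiar from private prediction [11].

Ryll-Nardzewski [12] proved that an infinite sequence whose law is unchanged by deletions is exchangeable. Theorem 3.1 is a finite, quantitative statement in this spirit. Its proof uses a regression identity of the kind found in Stein's method [13, 14], followed by chaining.

### 1.3. Notation

The letters $c,C$ denote positive universal constants that may change between occurrences. In Sections 4 and 5, asymptotic notation may hide dependence on $\mathcal H$ and $\varepsilon$. We write $P[f]$ for the mean of $f$ under $P$, and $I^z(L;U)$ for the mutual information given $\tilde Z=z$.

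The Hellinger distance $\mathsf h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ obeys data processing and satisfies $\mathrm{TV}^2\le\mathsf h^2\le\mathrm{KL}\le\chi^2$. For $0\le f\le1$, expanding in $\sqrt Q-\sqrt P$ gives

$$|Q[f]-P[f]|\le2\mathsf h\sqrt{P[f^2]}+\mathsf h^2,\qquad P[f]\le2Q[f]+2\mathsf h^2,\tag{3}$$

where $\mathsf h=\mathsf h(P,Q)$.

Fix $z$. Suppose that, given $U=u$, the vector $L$ is distributed as a function of $Y\sim Q_u$, where the function does not depend on $u$. Then for every law $Q$,

$$I^z(L;U)\le\frac1N\sum_u\chi^2(Q_u\|Q).\tag{4}$$

If $Q$ is the law of $Y$, and $Q_u$ is its law given an event $A_u$ of probability at least $1/2$, then Bayes' rule gives

$$\chi^2(Q_u\|Q)\le4\operatorname{Var}\big(\mathbb P(A_u\mid Y)\big).\tag{5}$$

In lower bounds, we assume that the learner is symmetric in its examples. Shuffling the training set preserves risk. It cannot increase either conditional quantity in (2), because $\tilde Z$ is exchangeable and mutual information is convex in the channel.

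## 2. An Optimal Learner for Thresholds

In this section, we analyze a learner with two parameters, an integer $m\ge1$ and a probability $q\in(0,1/2]$. Put $a_i=\cos^2\big(\pi i/(2m)\big)$ for $0\le i\le m$, and $a_i=0$ for $i>m$.

1. Mark each negative training example independently with probability $q$.
2. For $x\in\mathbb N$, let $\nu(x)$ be the number of marked examples whose input is at least $x$.
3. Independently for each $x$, assign the label 1 with probability $a_{\nu(x)}$.

**Theorem 2.1.** *If $2/N\le\varepsilon\le1$, then $\Lambda_{\mathcal T}(n,\varepsilon)\le C\varepsilon^{-1/3}n^{-4/3}$.*

**Remark 2.2.** The exponent has a simple explanation. A change of size $1/m$ in the bias of a coin can be located only to within about $m^2$ tosses. Placing $m$ such changes that far apart takes $m^3\approx\varepsilon n$ examples. Each marked example is then hidden among $m^2$ others and contributes about $1/(m^2n)$ nats, for a total of $1/(mn)$.

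*Proof of Theorem 2.1.* Fix a realizable supersample $z$, and number its negative examples $1,\dots,k$ in nonincreasing order of input. Positive examples are always classified correctly.

Let $\xi_1,\xi_2,\dots$ be independent $\mathrm{Ber}(q)$ variables. Let $\tau_1<\tau_2<\cdots$ be the positions of the ones, and put $\tau_0=0$. Given $\xi$, draw independent bits $Y_j\sim\mathrm{Ber}(a_{\xi_1+\dots+\xi_j})$ for $j\ge1$.

If a positive example is held out, the losses on the negative examples are distributed as $(Y_{j^*})_{j\le k}$. Here $j^*$ is the last index with the same input as $j$. If negative example $u$ is held out, the same description holds conditionally on $\xi_u=0$. By (4) and (5),

$$I^z(L;U)\le\frac4N\sum_{u\ge1}\mathbb E\big(\mathbb P(\xi_u=1\mid Y)-q\big)^2 .$$

The sequence $Y$ depends on $\xi$ only through $\tau_1,\dots,\tau_m$. Hence

$$\mathbb P(\xi_u=1\mid Y)-q=p_u^{\rm odd}+p_u^{\rm even}-q\,\mathbb P(\tau_m\ge u\mid Y),$$

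where $p_u^{\rm odd}$ and $p_u^{\rm even}$ sum $\mathbb P(\tau_i=u\mid Y)$ over odd and even $i\in[m]$, respectively. The square of this expression is at most

$$2(p_u^{\rm odd})^2+2(p_u^{\rm even})^2+q^2\,\mathbb P(\tau_m\ge u\mid Y).$$

After taking expectations and summing over $u$, the last term gives $q^2\mathbb E\tau_m=mq$.

To bound the term of one parity, reveal all $\tau_j$ of the other parity. By Jensen's inequality, this can only increase its second moment. Given the revealed positions, the remaining $\tau_i$ are independent and uniform on the disjoint intervals $(\tau_{i-1},\tau_{i+1})$. Therefore

$$I^z(L;U)\le\frac4N\Big(mq+2\sum_{i=1}^m\kappa_i\Big),\tag{6}$$

where

$$\kappa_i=\mathbb E\max_u\mathbb P\big(\tau_i=u\mid Y,(\tau_j)_{j\not\equiv i\ (\mathrm{mod}\ 2)}\big).$$

Now take $m\ge9$ and $q=40/m^2$. Let $G=\tau_{i+1}-\tau_{i-1}-1$, so that $\mathbb P(G=g)=gq^2(1-q)^{g-1}$. Given the revealed positions, only the $G$ bits inside $(\tau_{i-1},\tau_{i+1})$ carry information about $\tau_i$. When $\tau_i=u$, their law $\pi_u$ is a product measure with parameter $a_{i-1}$ before $u$ and $a_i$ from $u$ onward. Thus

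$$\kappa_i=\mathbb E\Big[\frac1G\sum_y\max_u\pi_u(y)\Big].$$

At least one of $a_{i-1},a_i$ lies in $(0,1)$. Write it as $\cos^2\theta$ and the other as $\cos^2(\theta\pm\delta)$, where $\delta=\pi/(2m)$ and $\delta\le\theta\le\pi/2-\delta$. Since $\sin\delta\le\sin2\theta$,

$$\chi^2\big(\mathrm{Ber}(\cos^2(\theta\pm\delta))\,\big\|\,\mathrm{Ber}(\cos^2\theta)\big)=\frac{4\sin^2\delta\,\sin^2(2\theta\pm\delta)}{\sin^22\theta}\le16\delta^2\le q.$$

Under $\bar\pi=\mathrm{Ber}(\cos^2\theta)^{\otimes G}$, the ratios $\pi_u/\bar\pi$ form a martingale, in either increasing or decreasing order of $u$. Doob's $L^2$ inequality gives $\sum_y\max_u\pi_u(y)\le2(1+q)^{G/2}$. Consequently,

$$\kappa_i\le2q^2\sum_{g\ge1}(1-q)^{g-1}e^{qg/2}\le4q^2\sum_{g\ge1}e^{-qg/2}\le8q .$$

By (6), $I^z(L;U)\le68mq/N\le C/(mN)$.

It remains to bound the risk. A held-out negative example $u$ is misclassified only if fewer than $m$ of the examples $1,\dots,u-1$ are marked. So the risk is at most

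$$\frac1N\sum_u\mathbb P(\tau_m\ge u)=\frac m{qN}.$$

If $\varepsilon N\ge19$, choose $m=\lfloor(40\varepsilon N)^{1/3}\rfloor\ge9$ and $q=40/m^2$. If $2\le\varepsilon N<19$, choose $m=1$ and $q=1/2$. In the latter case, (6) and $\kappa_1\le1$ give $I^z(L;U)\le10/N$. ∎

## 3. A Connection with Deletions from Random Strings

In this section, we prove the matching lower bound. Sort the supersample and read the learner's predictions as a binary string. If the learner uses only comparisons and labels, then the law of its predictions on the training set does not depend on where the held-out point falls. A learner that hides $U$ must therefore produce a string that looks almost the same wherever a bit is deleted, on either side of the threshold. Accuracy requires the bias of this string to drift. We quantify the conflict between these requirements.

For a law $P$ on $\{0,1\}^{w+1}$, let $P_{-u}$ be the law obtained by deleting coordinate $u$ and closing the gap. Given also a law $\rho$ on $\{0,1\}^w$, put

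$$\eta_u=\mathsf h(P_{-u},\rho),\qquad\mathcal E=\sum_{u=1}^{w+1}\eta_u^2,\qquad\mu_j=\rho(y_j=1).$$

**Theorem 3.1.** *If $\mu_1\ge1/4$ and $w^{-1}\sum_j\mu_j\le1/16$, then $\mathcal E\ge c\,w^{-1/3}$.*

The proof compares adjacent blocks. For $s\le t\le w-s$, define

$$\Theta_{s,t}(y)=\sum_{j=t+1}^{t+s}y_j-\sum_{j=t-s+1}^{t}y_j,\qquad e_{s,t}=\eta_{t+1}^2+\frac1{2s}\sum_{0<|u-t-1|\le s}\eta_u^2 .$$

Note that $\sum_te_{s,t}\le2\mathcal E$ for every $s$.

**Lemma 3.2.** *Let $b\ge\sqrt s$ and $V=\Theta_{s,t}/b$. Then*

$$\rho\big[(|V|-1)_+\big]\le1.1\,\rho\big[(|V|-4)_+\big]+C\big(s^2e_{s,t}+s^4b^{-8}\big).$$

*Proof.* Draw $Y\sim P$ and put $V_u=V(Y_{-u})$. Then

$$b\,(V_u-V_{t+1})=\begin{cases}Y_u-Y_{t+1},&t-s+1\le u\le t,\\ Y_{t+1}-Y_u,&t+2\le u\le t+s+1.\end{cases}$$

All sums in this proof run over these $2s$ indices. We obtain

$$\sum_u(V_u-V_{t+1})=-V_{t+1},\qquad|V_u-V_{t+1}|\le1/b.\tag{7}$$

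Let

$$\phi(v)=\frac{v^8}{1+v^8},\qquad\psi(v)=v\phi'(v)=\frac{8v^8}{(1+v^8)^2}.$$

We have $0\le\phi\le1$, $0\le\psi\le2$, and $|\phi''(v)|\le72v^6/(1+v^8)^2$. Put $\sigma=\sqrt s/b$, so that $1/b\le\sigma\le1$. By Young's inequality,

$$\sigma^2\sup_{|v'-v|\le1/b}|\phi''(v')|\le C\sigma^2\frac{v^6+\sigma^6}{(1+v^8)^2}\le\frac12\psi(v)+C\sigma^8 .$$

Taylor's theorem and (7) now give

$$\frac12\psi(V_{t+1})\le C\sigma^8+\sum_u\big(\phi(V_{t+1})-\phi(V_u)\big).$$

Take expectations, and use (3) to replace each $P_{-u}$ by $\rho$. Writing $e=e_{s,t}$, we get

$$\rho[\psi(V)]\le C\Big(\sigma^8+se+s\sqrt{e\,\rho[\phi(V)^2]}\Big).\tag{8}$$

There is a universal constant $C_1$ such that, for all $v$,

$$\phi(v)^2\le C_1\psi(v)+(|v|-4)_+,\qquad(|v|-1)_+\le C_1\psi(v)+1.05\,(|v|-4)_+ .\tag{9}$$

Indeed, both inequalities hold without the $\psi$ term when $|v|\ge64$, and $\psi(v)\ge cv^8$ when $|v|\le64$.

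The square-root term in (8), including its constant, is at most $\rho[\phi(V)^2]/(40C_1)+Cs^2e$. Applying the first inequality in (9) and rearranging yields

$$C_1\rho[\psi(V)]\le\tfrac1{39}\,\rho[(|V|-4)_+]+C(\sigma^8+s^2e).$$

The second inequality in (9) completes the proof. ∎

**Lemma 3.3.** *For every power of two $s\le w/2$,*

$$\frac1{s^2}\sum_{t=s}^{w-s}\rho\big[|\Theta_{s,t}|\big]\le C\big(ws^{-3/2}+\sqrt s\,\mathcal E\big).$$

*Proof.* For powers of two $r\le s$, put $b_r=(rs)^{1/4}\ge\sqrt r$ and

$$\Gamma_r=\frac1{r^2}\sum_{t=r}^{w-r}\rho\big[(|\Theta_{r,t}|-b_r)_+\big].$$

Then $\Gamma_1=0$. For $r\ge2$, we have

$$\Theta_{r,t}=\Theta_{r/2,\,t-r/2}+2\Theta_{r/2,\,t}+\Theta_{r/2,\,t+r/2}.$$

Since $b_r\ge b_{r/2}$, it follows that $r^{-2}\sum_t\rho[(|\Theta_{r,t}|-4b_r)_+]\le\Gamma_{r/2}$.

Apply Lemma 3.2 with block length $r$ and $b=b_r$, multiply by $b_r/r^2$, and sum over $t$. This gives

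$$\Gamma_r\le1.1\,\Gamma_{r/2}+C\big(b_r\mathcal E+wr^2b_r^{-7}\big)=1.1\,\Gamma_{r/2}+C(r/s)^{1/4}\big(\sqrt s\,\mathcal E+ws^{-3/2}\big).$$

Because $1.1<2^{1/4}$, iteration produces a convergent geometric series, and $\Gamma_s\le C(\sqrt s\,\mathcal E+ws^{-3/2})$. The quantity in the lemma is at most $\Gamma_s+ws^{-3/2}$. ∎

*Proof of Theorem 3.1.* For a power of two $s$, define the local averages

$$M_s(t)=\frac1{s^2}\sum_{i,i'=0}^{s-1}\mu_{t+1+i+i'}.$$

They satisfy $M_s(t+s)-M_s(t)=s^{-2}\sum_{i=0}^{s-1}\rho[\Theta_{s,t+s+i}]$. By Lemma 3.3,

$$|M_s(js)-M_s(0)|\le C\big(ws^{-3/2}+\sqrt s\,\mathcal E\big)\qquad\text{whenever }(j+2)s\le w.\tag{10}$$

Suppose $4s\le w$. Restricting $P$ and $\rho$ to their first $4s+1$ and $4s$ coordinates does not increase $\mathcal E$. Also, $4M_{2s}(0)=M_s(0)+2M_s(s)+M_s(2s)$. Applying (10) to the restricted laws gives

$$|M_{2s}(0)-M_s(0)|\le C\big(s^{-1/2}+\sqrt s\,\mathcal E\big).\tag{11}$$

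For small scales, observe that $Y_{j+1}$ is both coordinate $j$ of $Y_{-1}$ and coordinate $j+1$ of $Y_{-(w+1)}$. Hence

$$|\mu_j-\mu_{j+1}|\le2\sqrt{\mathcal E},\qquad|M_s(0)-\mu_1|\le4s\sqrt{\mathcal E}.\tag{12}$$

Let $s_1\le s_0\le w/4$ be powers of two. At least $w/(2s_0)$ integers $j\ge0$ satisfy $(j+2)s_0\le w$. The corresponding values $M_{s_0}(js_0)$ sum to at most $s_0^{-1}\sum_i\mu_i$, so one of them is at most $1/8$.

Use (12) at scale $s_1$, sum (11) from $s_1$ up to $s_0/2$, and use (10) at scale $s_0$. Since $\mu_1\ge1/4$, we obtain

$$\frac18\le4s_1\sqrt{\mathcal E}+C_2\big(s_1^{-1/2}+ws_0^{-3/2}+\sqrt{s_0}\,\mathcal E\big)$$

for a universal constant $C_2$.

Fix $s_1$ with $C_2s_1^{-1/2}\le1/32$, and let $s_0$ be the least power of two with $C_2ws_0^{-3/2}\le1/32$. Then $s_0=\Theta(w^{2/3})$, so $s_1\le s_0\le w/4$ once $w$ exceeds a universal constant. In that case $1/16\le4s_1\sqrt{\mathcal E}+Cw^{1/3}\mathcal E$, which proves the claim. For smaller $w$, (12) gives $3/16\le2w\sqrt{\mathcal E}$. ∎

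### 3.1. The Lower Bound for Learners

We use the following consequence of a theorem of Shelah; see [7]. If $\mathcal H$ has infinite Littlestone dimension, then for every $M$ there are $x_1,\dots,x_M\in\mathcal X$ and $h_0,\dots,h_M\in\mathcal H$ with $h_t(x_i)=\mathbb 1[i>t]$. We order these points by their indices.

**Theorem 3.4.** *If $\mathcal H$ has infinite Littlestone dimension and $2/N\le\varepsilon\le\varepsilon_0$, then*

$$\Lambda_{\mathcal H}(n,\varepsilon)\ge c\,\varepsilon^{-1/3}n^{-4/3}.$$

*Proof.* Consider a symmetric learner with risk at most $\varepsilon$ and leave-one-out CMI at most $\lambda$ under all realizable distributions. We must show that $N\lambda\ge c(\varepsilon N)^{-1/3}$, so we may assume $N\lambda\le1$.

*Step 1: removing the dependence on inputs.* Take $N$ of the ordered points, an index $u\in[N]$, and $j\in\{0,\dots,n\}$. Train on all but the $u$-th point, labelling the lowest $j$ training points 0 and the others 1. Record the law of the predictions on all $N$ points.

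Color each $N$-set by these laws, for all $(u,j)$, with probabilities rounded to precision $\zeta$. By Ramsey's theorem, there are monochromatic sets of arbitrarily large even size. Let $\mathcal D$ be uniform on such a set, with its lower half labelled 0 and its upper half labelled 1.

Let the size tend to infinity and $\zeta$ tend to zero. Along a subsequence, the recorded laws converge to laws $\Pi_{u,j}$ on $\{0,1\}^N$. The law

$$\rho_j=(\Pi_{u,j})_{-u}$$

does not depend on $u$. To see this, fix $n$ training points that leave an unused point of the monochromatic set in each of their $N$ gaps.

For a supersample with $k$ negative examples, define

$$Q_{k,u}=\Pi_{u,\,k-\mathbb 1[u\le k]},\qquad P_k=\frac1N\sum_uQ_{k,u},\qquad\mathcal E_k=\sum_u\mathsf h^2(Q_{k,u},P_k).$$

In the limit, the supersample has distinct inputs and $K\sim\mathrm{Bin}(N,1/2)$ negative examples. Mutual information is continuous on finite alphabets. Hence

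$$\mathbb E\,\mathcal E_K\le N\lambda,\qquad\mathbb E\sum_uQ_{K,u}\big(y_u\ne\mathbb 1[u>K]\big)\le N\varepsilon .$$

Put $g_k=\sum_uP_k(y_u\ne\mathbb 1[u>k])$. By (3), $\mathbb Eg_K\le2N\varepsilon+2N\lambda\le3N\varepsilon$.

*Step 2: choosing a threshold.* Write $K$ as the sum of a $\mathrm{Bin}(n,1/2)$ variable and an independent fair bit. By the inequalities of Markov and Chebyshev, some $j\in[n/4,3n/4]$ satisfies

$$\mathcal E_j+\mathcal E_{j+1}\le8N\lambda,\qquad g_j+g_{j+1}\le24N\varepsilon .$$

We have $Q_{j+1,j+1}=Q_{j,j+1}=\Pi_{j+1,j}$, but point $j+1$ has opposite labels in these two situations. So for some $k\in\{j,j+1\}$, that point is misclassified with probability at least $1/2$ under $Q_{k,j+1}$.

*Step 3: applying Theorem 3.1.* Let $w=\lceil768N\varepsilon\rceil$, so that $w+1\le n/4$. We define $P$ and $\rho$ by reading away from the threshold.

- If $k=j+1$, let $P$ be the law of $(y_{j+1},y_j,\dots,y_{j+1-w})$ under $P_k$. Let $\rho$ be the law of $(y_j,\dots,y_{j+1-w})$ under $\rho_j$.
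- If $k=j$, let $P$ be the law of $(1-y_{j+1},\dots,1-y_{j+1+w})$ under $P_k$. Let $\rho$ be the law of $(1-y_{j+1},\dots,1-y_{j+w})$ under $\rho_j$.

In both cases, a 1 denotes an error, and $(Q_{k,u})_{-u}=\rho_j$ for every position $u$ in the window. Data processing gives $\mathcal E\le\mathcal E_k$.

Suppose $\mathcal E_k\le2^{-10}$. Compare $\rho$ with $P_{-(w+1)}$, and $P_k$ with $Q_{k,j+1}$, in total variation. This yields

$$\mu_1\ge\frac12-2\sqrt{\mathcal E_k}\ge\frac14,\qquad\frac1w\sum_i\mu_i\le\frac{g_k}w+\sqrt{\mathcal E_k}\le\frac1{16}.$$

Theorem 3.1 then applies. In all cases, $8N\lambda\ge\mathcal E_k\ge\min\{2^{-10},cw^{-1/3}\}$, as required. ∎

## 4. Rates for VC Classes

We begin by extending the upper bound beyond thresholds. The relevant property of a base learner is how many substantially different classifiers it can produce when a single example varies.

**Definition 4.1.** Let $B$ be a deterministic learner on $r$ examples. We say that $B$ has *variation exponent* $\alpha\ge1$ if there is a constant $C_B$ with the following property. Take a realizable sequence $z_i=(x_i,y_i)$, $i\in[N]$, of any length $N$, and a number $\Delta\in[1,N]$. Fix all but one of the arguments of $B$ to be examples from this sequence. Then $[N]$ has a partition into at most $C_B(N/\Delta)^\alpha$ cells such that any two examples from one cell, placed in the free argument, yield classifiers that disagree at $x_i$ for at most $\Delta$ indices $i$.

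**Theorem 4.2.** *Let $0<\varepsilon<1$. Suppose $B$ has variation exponent $\alpha$ and risk at most $\varepsilon/3$ under every realizable distribution. Then*

$$\Lambda_{\mathcal H}(n,\varepsilon)=O\big(n^{-1-1/(2\alpha+1)}\big).$$

*Proof.* Put $\gamma=\varepsilon/3$ and $m=\lceil N^{\alpha/(2\alpha+1)}\rceil$. Take $N$ large enough that $m^2\le N$ and $mr\le N/2$.

The learner draws an $m\times r$ array $T$ of independent uniform training indices. Let $h_j$ be the output of $B$ on the examples indexed by row $j$. Independently for each $x$, the learner assigns the label 1 with probability

$$f_T(x)=\gamma+\frac{1-2\gamma}m\sum_{j=1}^mh_j(x).$$

The empirical distribution is almost surely realizable, so the expected training error is at most $2\varepsilon/3$. We will show that $I^z(L;U)=O(m^2/N^2)$ uniformly over realizable $z$. This is the claimed rate, and by (1) it also gives risk at most $\varepsilon$ for large $n$.

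Consider a reference experiment in which the entries of $T$ are independent and uniform on all of $[N]$. Given $T$, draw independent bits $Y_i\sim\mathrm{Ber}(f_T(x_i))$ for $i\in[N]$, and let $p(\cdot\mid T)$ be their law. To recover the predictions when $U=u$, condition on no entry of $T$ being $u$, and then copy the first bit within each group of equal inputs. The conditioning event has probability at least $1/2$.

Put $\beta_{a,u}=N\,\mathbb P(T_{1,a}=u\mid Y)$. The rows of $T$ are exchangeable given $Y$. So the posterior probability that some entry equals $u$ is at most $(m/N)\sum_{a=1}^r\beta_{a,u}$. By (4) and (5),

$$I^z(L;U)\le\frac{4m^2r^2}{N^2}\,\max_a\frac1N\sum_u\mathbb E\beta_{a,u}^2 .\tag{13}$$

Fix $a$ and $u$. For each $j$, the entries of row $j$ other than $T_{j,a}$ determine a partition as in Definition 4.1, with $\Delta=m^2$. Let $\mathcal C_j$ be the cell containing $u$. Let $T^{(j)}$ be $T$ with $T_{j,a}$ replaced by $u$, and put

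$$\omega_j=\frac N{|\mathcal C_j|}\,\mathbb 1[T_{j,a}\in\mathcal C_j],\qquad\ell_j=\frac{p(Y\mid T^{(j)})}{p(Y\mid T)} .$$

Given all entries other than $T_{j,a}$, the weight $\omega_j$ has mean one. Therefore, for every $y$,

$$\mathbb E\big[\omega_j\ell_j\mathbb 1[Y=y]\big]=\mathbb E\,p(y\mid T^{(j)})=\mathbb P(Y=y\mid T_{1,a}=u).$$

By Bayes' rule,

$$\beta_{a,u}=\mathbb E\Big[\frac1m\sum_j\omega_j\ell_j\ \Big|\ Y\Big].$$

When $\omega_j\ne0$, the replacement changes at most $m^2$ Bernoulli parameters, each by at most $1/m$. All parameters lie in $[\gamma,1-\gamma]$, so on this event

$$\mathbb E[\ell_j^2\mid T]\le\Big(1+\frac1{m^2\gamma(1-\gamma)}\Big)^{m^2}\le e^{2/\gamma}.$$

The weights $\omega_j$ are independent and identically distributed. The inequalities of Jensen and Cauchy–Schwarz give

$$\mathbb E\beta_{a,u}^2\le e^{2/\gamma}\,\mathbb E\Big(\frac1m\sum_j\omega_j\Big)^2\le e^{2/\gamma}\Big(1+\frac1m\,\mathbb E\frac N{|\mathcal C_1|}\Big).$$

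The average of $N/|\mathcal C_1|$ over $u$ is the number of cells, which is at most $C_B(N/m^2)^\alpha\le C_Bm$. Thus the maximum in (13) is at most $e^{2/\gamma}(1+C_B)$. ∎

**Corollary 4.3.** *If $\mathcal H$ has finite VC dimension $d\ge1$, then $\Lambda_{\mathcal H}(n,\varepsilon)=O(n^{-1-1/(2d+1)})$ for every fixed $\varepsilon\in(0,1)$.*

*Proof.* Let $B$ return a consistent member of $\mathcal H$, with $r$ large enough that its risk is at most $\varepsilon/3$. Haussler [15] proved that a subset of $\{0,1\}^N$ with VC dimension at most $d$ and pairwise Hamming distances at least $k$ has size at most $e(d+1)(2eN/k)^d$.

Choose a maximal set of restrictions of $\mathcal H$ to $(x_1,\dots,x_N)$ with pairwise distances greater than $\Delta/2$. Assign each output of $B$ to a nearest member of this set. The resulting cells have diameter at most $\Delta$, so $B$ has variation exponent $d$. ∎

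For the usual parametric classes, the dependence of the exponent on $d$ can be removed. Call $\mathcal H$ *o-minimal* if $\mathcal X\subseteq\mathbb R^k$ and

$$\mathcal H\subseteq\{x\mapsto\mathbb 1[(x,\theta)\in E]:\theta\in\mathbb R^p\}$$

for a set $E$ definable in an o-minimal expansion of the real field. Examples on $\mathbb Q^k$ include halfspaces, boxes, polynomial threshold functions of fixed degree, and ReLU networks of fixed architecture. Sigmoid networks are included by Wilkie's theorem [17].

**Corollary 4.4.** *If $\mathcal H$ is o-minimal, then $\Lambda_{\mathcal H}(n,\varepsilon)=O(n^{-4/3})$ for every fixed $\varepsilon\in(0,1)$.*

*Proof.* We use three standard facts [16].

- A definable family of sets has finite VC dimension.
- A definable family of nonempty sets has a definable choice function.
- The members of a definable family of subsets of $\mathbb R$ are unions of a bounded number of points and intervals.

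The base learner splits its sample into $p$ equal blocks and fixes one parameter per block. At stage $j$, it minimizes the error on block $j$ over all vectors that begin with $\theta_1,\dots,\theta_{j-1}$. It chooses a minimizer definably and keeps only its $j$-th coordinate, $\theta_j$. Its output is the classifier with parameter $(\theta_1,\dots,\theta_p)$.

Let $R_j$ be the infimum of the risk over vectors that begin with $\theta_1,\dots,\theta_j$. Then $R_0=0$. For large enough blocks, uniform convergence gives $\mathbb ER_j\le\mathbb ER_{j-1}+\varepsilon/(3p)$. So the final risk is at most $\varepsilon/3$.

Now vary one example of block $j$ over $z_1,\dots,z_N$. It affects the output only through the real number $\theta_j$. The prediction at $x$ is a definable function of $\theta_j$, with $x$ and the other blocks as parameters. It therefore changes at most $b$ times as $\theta_j$ increases, where $b$ does not depend on these parameters.

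Order $[N]$ by the resulting value of $\theta_j$. The prediction vectors on $(x_1,\dots,x_N)$ trace a path of total Hamming length at most $bN$. This path can be cut into at most $bN/\Delta+1$ pieces of diameter at most $\Delta$. Thus the variation exponent is one. ∎

We next determine the rate for classes of finite Littlestone dimension.

**Theorem 4.5.** *Fix $0<\varepsilon<1/2$. If $\mathcal H$ has finite Littlestone dimension, then $\Lambda_{\mathcal H}(n,\varepsilon)=O(n^{-2})$. Every class with $|\mathcal H|\ge3$ satisfies*

$$\Lambda_{\mathcal H}(n,\varepsilon)\ge\frac{(1-2\varepsilon)^2}{4\pi^2n^2}.$$

*Proof.* For the upper bound, we use the theorem of Bun, Livni, and Moran [9]. It provides $r\in\mathbb N$, $\eta>0$, and a randomized learner $G$ on $r$ examples with the following property. For each realizable distribution, some classifier of risk at most $\varepsilon/4$ is output by $G$ with probability at least $\eta$.

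Let $a_S(f)$ be the probability that $G$ outputs $f$ on $r$ independent draws from the empirical distribution of $S$. Put

$$v_S(f)=\big(a_S(f)-\eta/2\big)_+\big(\varepsilon/2-\hat R_S(f)\big)_+ .$$

For realizable $S$, this vector has at most $2/\eta$ nonzero entries, and $\|v_S\|_2\ge\eta\varepsilon/8$. Our learner outputs $f$ with probability $v_S(f)^2/\|v_S\|_2^2$. Its training error is at most $\varepsilon/2$.

Fix a realizable $z$, and let $Q_u$ be the output law on $z_{-u}$. Replacing one example changes $a_S(f)$ by at most $r/n$ and $\hat R_S(f)$ by at most $1/n$. Hence $|\sqrt{Q_u(f)}-\sqrt{Q_1(f)}|=O(1/n)$. For $n\ge4r/\eta$, every $Q_u$ is supported on $F=\{f:a_{z_{-1}}(f)\ge\eta/4\}$, and $|F|\le4/\eta$.

Let $Q=(1-n^{-2})Q_1+n^{-2}\,\mathrm{Unif}(F)$. On $F$, we have $|\sqrt{Q_u}-\sqrt Q|=O(1/n)$ and $\sqrt Q=\Omega(1/n)$. Therefore

$$\chi^2(Q_u\|Q)=\sum_{F}\big(\sqrt{Q_u}-\sqrt Q\big)^2\big(1+\sqrt{Q_u/Q}\big)^2=O(n^{-2}).$$

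The upper bound follows from (4) and (1).

For the lower bound, note that among three distinct classifiers, some two are not complementary. They agree on a label $y_0$ at some $x_0$ and disagree at some $x_1$. For $y\in\{0,1\}$, consider the realizable distributions with mass $p$ on $(x_1,y)$ and mass $1-p$ on $(x_0,y_0)$.

Take a symmetric learner with risk at most $\varepsilon$ and leave-one-out CMI at most $\lambda$. Let $\theta_k$ be its probability of predicting 1 at $x_1$ when trained on $k$ copies of $(x_1,y)$ and $n-k$ copies of $(x_0,y_0)$. If $z$ contains $k\in[n]$ copies of $(x_1,y)$, then Pinsker's inequality gives

$$I^z(L;U)\ge2\,\frac{k(N-k)}{N^2}\,(\theta_k-\theta_{k-1})^2 .$$

Let $g_y(p)=\mathbb E\theta_{\mathrm{Bin}(n,p)}$ and $J\sim\mathrm{Bin}(n-1,p)$, so that $g_y'(p)=n\,\mathbb E[\theta_{J+1}-\theta_J]$. Averaging over $z$ yields

$$\lambda\ge\frac{2n}N\,p(1-p)\,\mathbb E(\theta_{J+1}-\theta_J)^2\ge\frac{p(1-p)\,g_y'(p)^2}{n^2}.$$

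Integration gives $|g_y(1)-g_y(0)|\le\pi n\sqrt\lambda$. Finally, $g_0(0)=g_1(0)$, while accuracy requires $g_0(1)\le\varepsilon$ and $g_1(1)\ge1-\varepsilon$. Hence $1-2\varepsilon\le2\pi n\sqrt\lambda$. ∎

**Remark 4.6.** Theorems 3.4 and 4.5 and Corollaries 4.3 and 4.4 establish the table in Section 1.1. In particular, if $\Lambda_{\mathcal H}(n,\varepsilon)=o(n^{-4/3})$ for one $\varepsilon\le\varepsilon_0$, then $\mathcal H$ has finite Littlestone dimension, and the rate is $O(n^{-2})$ at every fixed accuracy.

## 5. The Hierarchy for Optimal Learners

Each quantity in (2) has a minimax value, defined as in Definition 1.1. For thresholds, the last quantity is unbounded for sufficiently accurate learners [8]. We now separate the other three.

**Theorem 5.1.** *For $\mathcal T$ and fixed $\varepsilon\in(0,\varepsilon_0]$, the minimax values of*

$$I(L;U),\qquad I(L;U\mid\tilde Z),\qquad I(\mathcal A_n(S_n);U\mid\tilde Z)$$

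*are $O(n^{-2})$, $\Theta(n^{-4/3})$, and $\Theta(n^{-1})$, respectively.*

*Proof.* The middle rate follows from Theorems 2.1 and 3.4.

*The first quantity.* Choose a uniform set $T$ of $r=\lceil1/\varepsilon\rceil$ training indices. Output $\mathbb 1[x>x^\star]$, where $x^\star$ is the largest negatively labelled input indexed by $T$, or 0 if there is none. By exchangeability, the risk is at most $1/(r+1)$.

Let $K$ be the number of zeros of $L$. The losses vanish on $T$, so symmetry gives

$$p_u:=\mathbb P(u\in T\mid L)=\frac rK\,\mathbb 1[L_u=0].$$

Given $(\tilde Z,T)$, the index $U$ is uniform outside $T$. Thus $\mathbb P(U=u\mid L)=(1-p_u)/(N-r)$. Bounding KL by $\chi^2$ gives

$$I(L;U)\le\frac N{(N-r)^2}\,\mathbb E\sum_u\Big(p_u-\frac rN\Big)^2\le\frac{Nr^2}{(N-r)^2}\,\mathbb E\frac1K .$$

List the positive examples first, followed by the negative examples in nondecreasing order. Every example up to the last member of $T$ in this list is classified correctly. Hence $K$ stochastically dominates the maximum of a uniform two-element subset of $[N]$, and $\mathbb E[1/K]\le2/N$. This proves the first rate.

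*The third quantity.* When $m=1$ and $q=1/2$, the whole classifier of Section 2 is a function of $Y$ and $z$. The proof of (6) therefore bounds $I(\mathcal A_n(S_n);U\mid\tilde Z)$ by $10/N$.

For the lower bound, write $W=\mathcal A_n(S_n)$ and color the $(n+2)$-subsets of $\mathbb N$. For each pair $x,x'$ in such a subset and each threshold labelling of the other $n$ points, train on those $n$ points and record $\mathbb E[W(x)W(x')]$ to precision $\zeta$. As in Theorem 3.4, let $\mathcal D$ be uniform on a large monochromatic set, with the threshold in the middle. Below, $o(1)$ refers to the limit in which the set grows and $\zeta\to0$, with $n$ fixed.

With probability $1-o(1)$, the supersample cuts the set into $N+1$ gaps whose sizes tend to infinity. For a gap $G$, let $F_G$ be the fraction of its points that $W$ labels 1. The two gaps $G,G'$ adjacent to the held-out point lie in a single gap of the training set. Given $(\tilde Z,U)$, the mean of $W(x)W(x')$ is therefore constant up to $\zeta$ over distinct $x,x'\in G\cup G'$. It follows that

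$$\mathbb E\big[(F_G-F_{G'})^2\mid\tilde Z,U\big]\le2\zeta+\frac1{|G|}+\frac1{|G'|}.$$

Let $J\subseteq[N]$ consist of the indices whose two adjacent gaps have fractions differing by more than $1/(4N)$. The set $J$ is a function of $(W,\tilde Z)$, and $\mathbb P(U\in J)=o(1)$.

If $J$ is empty, all the fractions lie within $1/4$ of one another. In that case $R_{\mathcal D}(W)\ge3/8-\delta$, where $\delta$ is the combined mass of the supersample and the gap containing the threshold. Since $\mathbb E\delta\le2/N+o(1)$, accuracy forces $\mathbb P(J\ne\emptyset)\ge1/2-o(1)$ for large $n$.

Let $U'$ be uniform on $[N]$ and independent of $(W,\tilde Z)$. By (3),

$$\frac1{2N}-o(1)\le\mathbb P(U'\in J)\le2\,\mathbb P(U\in J)+2I(W;U\mid\tilde Z).$$

Thus the supremum of $I(W;U\mid\tilde Z)$ over realizable distributions is at least $1/(4N)$. ∎

**Remark 5.2.** Under the distributions in this proof, an observer with unlimited access to the classifier can, with constant probability, identify an example that was used in training. For the learner of Section 2, an observer who sees only its labels on the $n+1$ candidates obtains less information by a factor of order $n^{1/3}$.

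## 6. Conclusion

We have determined the trade-off between risk and evaluated leave-one-out CMI for thresholds, up to universal constants. At fixed accuracy, a nontrivial o-minimal class has one of exactly two rates, $n^{-2}$ or $n^{-4/3}$, according to whether its Littlestone dimension is finite. Every VC class can hide the held-out point polynomially better than the $1/n$ bound given by subsampling.

**Open problems.**

1. Is $O(n^{-4/3})$ attainable for every VC class? By Theorem 4.2, it would suffice to find accurate base learners with variation exponent one.
2. Our constants in Section 4 are not optimized. What is the joint dependence on $n$, $\varepsilon$, and the dimension for halfspaces?
3. Suppose the observer also sees the predictions on $k$ fresh inputs. How does the minimax information for thresholds grow with $k$?
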